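\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Probe}{\operatorname{Probe}}
\newcommand{\Audit}{\operatorname{Audit}}

\begin{document}
\title{Federated Learning with Intermittently Byzantine Clients:
Minimax Performance and Optimal Mechanism Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), a client that is usually reliable may still upload arbitrary content in some rounds. We determine what this costs under the best possible defense, for smooth convex losses, with no bound on data heterogeneity, no trusted client and no validation set. Suppose that $M$ clients train for $K$ rounds of $\tau$ local iterations, and that an adversary controls every client in a fraction $p$ of the rounds, at times of its choosing. We prove that the minimax excess loss is, up to universal constants,
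\[
\min\Big\{\beta R^2,\ \frac{\beta R^2}{K^2}+\beta R^2p^3+\sigma R\sqrt{p/\tau}\Big\}.
\]
Here $\beta$ is the smoothness, $R$ the initial distance to a minimizer and $\sigma^2$ the gradient variance. The result holds when $pM\ge3$ and, if $\sigma>0$, $pK\ge\log_2(8M)$. The error floor is therefore cubic in $p$, and the trade-off in the number of local iterations applies to every protocol. The floor is caused by the timing of the faults. If faults occur independently with a fixed probability $p\in(0,1/2)$ and gradients are exact, we show that $\Theta(\log M+\sqrt{\beta R^2/\varepsilon})$ rounds are necessary and sufficient for accuracy $\varepsilon$.
\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model on data that stay on phones, sensors and other edge devices~\cite{mcmahan}. The server cannot inspect these devices, and any of them may malfunction or be compromised for a while. Most of the theory of robust FL treats a different situation, in which a fixed minority is Byzantine and the other clients never fail~\cite{krum,bucketing,shi,gaucher}. In that situation, useful guarantees require the clients' data to be similar.

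The work of Ma \emph{et al.}~\cite{ma} considered a system in which \emph{every} client is unreliable part of the time. It bounded the loss of plain federated averaging when uploads are rescaled and noised with probability $p$. It observed that, for a fixed amount of computation, this bound has an optimal number of local iterations. It also proposed a learned detector that compares a client's consecutive uploads and needs no online test data. Three questions remain. How small can the loss be made by any defense? Is the optimal number of local iterations a feature of one bound, or of the problem? Is comparing a client with its own past enough for an optimal defense?

Later studies of changing faults do not settle these questions. The work in~\cite{turan} let each client switch between honest and Byzantine states according to a Markov chain. The work in~\cite{dorfman} allowed a limited number of identity switches. Both assume a common data distribution and obtain non-accelerated rates.

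For heterogeneous data and exact gradients, the natural defense is to repeat each step of an accelerated method and take a majority vote for each client. If every client can fail in $pK$ of $K$ rounds, this leaves about $1/(2p)$ steps and an error of order $p^2$. If faults are independent, it multiplies the number of rounds by a logarithm. We show that neither guarantee is optimal, and we find the optimal ones.

Our contributions are as follows.
\begin{itemize}
\item We determine the minimax loss when both the timing and the content of the faults are adversarial, with no logarithmic gap. The error floor is $\Theta(\beta R^2p^3)$. The lower bound covers all randomized protocols, including those with a perfect fault detector.
\item We show that every protocol faces a trade-off in the number of local iterations, and we locate its optimum.
\item We prove that independent faults of any fixed probability below $1/2$ cost only a constant factor and $O(\log M)$ additional rounds, when gradients are exact. The additive term and the threshold $1/2$ are both necessary.
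\item We design server-side mechanisms that attain these bounds. Clients only return gradients at the broadcast model, and each upload is filtered using other uploads of the same client.
\end{itemize}

Section~\ref{sec:pre} describes FL protocols and Section~\ref{sec:model} the adversary. Section~\ref{sec:conv} states the bounds, and Section~\ref{sec:mech} presents the mechanisms. Section~\ref{sec:rel} discusses related works, and Section~\ref{sec:con} concludes. The theorems are proved in the appendices. Table~\ref{tab} lists the main notation.

\begin{table}[h]
\centering
\caption{Main notation}\label{tab}
\begin{tabular}{|c|l|}\hline
$M$, $K$ & Numbers of clients and of communication rounds\\\hline
$\tau$, $T=K\tau$ & Local iterations per round, and in total, of one client\\\hline
$p$ & Fraction, or probability, of unreliable rounds of one client\\\hline
$\beta$, $R$, $\sigma^2$ & Smoothness, bound on $\|w^*\|$, gradient variance\\\hline
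$\clip_r$ & Projection onto the Euclidean ball of radius $r$ about $0$\\\hline
$O$, $\Omega$, $\asymp$ & Bounds up to universal constants\\\hline
\end{tabular}
\end{table}

\section{Preliminaries for Federated Learning}\label{sec:pre}
Client $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$, and the server wants to minimize
\[
F(w)=\frac1M\sum_{i=1}^M F_i(w).
\]
A \emph{local iteration} of client $i$ is one evaluation of a stochastic gradient of $F_i$, at a point of the client's choice. These evaluations are the only access to $F_i$.

\begin{definition}
A \emph{protocol} has $K$ rounds. In each round the server sends a message to each client, and each client performs at most $\tau$ adaptively chosen local iterations and uploads a message. The server then outputs a model $\hat w$. All parties may use randomness, unlimited memory and messages of any length, and they know $\beta,R,\sigma,p$.
\end{definition}

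This class contains federated averaging, its variants with momentum or control variates, and every robust aggregation rule.

\section{System Models}\label{sec:model}
\subsection{Adversary Model}
The adversary knows the losses, the protocol and everything that has happened so far, including the samples drawn in the current round. It does not know future random choices. When a client is \emph{unreliable} in a round, the adversary may overwrite its gradient evaluations in that round, its memory and its upload. The rescaled and noisy uploads of~\cite{ma} are a special case. We consider two rules for the timing.
\begin{itemize}
\item \emph{Budget model.} Each client is unreliable in at most $pK$ rounds, chosen by the adversary, where $p\in[0,1]$. Different clients may fail at different times, or all at once.
\item \emph{Independent model.} Each client is unreliable in each round with probability $p$, independently of the other clients and of the past.
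\end{itemize}

\subsection{Performance Measure}
A protocol has \emph{accuracy} $\varepsilon$ if $F(\hat w)-\min F\le\varepsilon$ with probability at least $3/4$, for every adversary and every problem satisfying Assumption~\ref{as} below. The \emph{minimax loss} $\mathcal E$ is the infimum of the accuracies that can be achieved in every dimension in the budget model.

\section{Convergence Analysis}\label{sec:conv}
\begin{assumption}\label{as}
The following conditions hold.
\begin{enumerate}
\item Every $F_i$ is convex and has a $\beta$-Lipschitz gradient.
\item $F$ has a minimizer $w^*$ with $\|w^*\|\le R$.
\item Every stochastic gradient uses fresh, independent randomness, is unbiased, and has mean squared error at most $\sigma^2$.
\end{enumerate}
\end{assumption}
No bound is imposed on $\|\nabla F_i\|$ or on the divergence $\|\nabla F_i-\nabla F\|$.

\subsection{Convergence Bounds}
\begin{theorem}\label{th:up}
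In the budget model, the mechanism of Section~\ref{sec:budget} has accuracy
\[
O\Big(\frac{\beta R^2}{K^2}+\beta R^2p^3+\sigma R\sqrt{\frac{p+1/M}{\tau}}\Big).
\]
The server is deterministic, and for $\sigma=0$ the bound holds with probability one.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:up}.\end{IEEEproof}

\begin{theorem}\label{th:low}
Suppose that $pM\ge3$, and that either $\sigma=0$ or $pK\ge\log_2(8M)$. Then
\begin{equation}\label{eq:main}
\mathcal E\asymp\min\Big\{\beta R^2,\ \frac{\beta R^2}{K^2}+\beta R^2p^3+\sigma R\sqrt{\frac p\tau}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:low}.\end{IEEEproof}

The cubic term disappears when the adversary cannot choose the timing.

\begin{theorem}\label{th:iid}
Consider the independent model with $\sigma=0$, $M\ge2$, any $\tau\ge1$, and $0<\varepsilon<\beta R^2/2$. If $0<p<1/2$, the least number of rounds that gives accuracy $\varepsilon$ in every dimension is
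\[
O\bigg(\frac{\log M+\sqrt{\beta R^2/\varepsilon}}{(1-2p)^2}\bigg)
\quad\text{and}\quad
\Omega\bigg(\frac{\log M}{\log(1/p)}+\sqrt{\frac{\beta R^2}{\varepsilon}}\bigg).
\]
If $p\ge1/2$, no number of rounds gives accuracy $\varepsilon$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:iid}.\end{IEEEproof}

\subsection{Discussions on the Convergence Bounds}
\begin{proposition}
Let $\sigma=0$ and $pM\ge3$. The fault-free rate $\beta R^2/K^2$ is attainable if and only if each client's budget $pK$ is $O(K^{1/3})$. For $K\ge p^{-3/2}$ we have $\mathcal E\asymp\beta R^2p^3$, whatever the value of $\tau$. Both statements remain true if the server is told which uploads are unreliable.
\end{proposition}
\begin{IEEEproof}
Compare $K^{-2}$ with $p^3$ in~\eqref{eq:main}. The lower bounds for these two terms use fault schedules that are fixed in advance and may be announced.
\end{IEEEproof}

With exact gradients, a perfect detector therefore improves on our mechanism by at most a constant factor.

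\begin{proposition}
Let $\sigma>0$ and $pM\ge3$, and fix $T=K\tau$. For every divisor $\tau\le pT/\log_2(8M)$ of $T$, we have $\mathcal E\asymp\min\{\beta R^2,\Psi(\tau)\}$, where
\[
\Psi(\tau)=\beta R^2\Big(\frac{\tau^2}{T^2}+p^3\Big)+\sigma R\sqrt{\frac p\tau}.
\]
The function $\Psi$ is strictly convex on $(0,\infty)$. Its minimizer and minimum satisfy
\[
\tau^*=\Big(\frac{\sigma\sqrt p\,T^2}{4\beta R}\Big)^{2/5},\qquad
\Psi(\tau^*)\asymp\beta R^2\Big[p^3+\Big(\frac{p\sigma^2}{\beta^2R^2T}\Big)^{2/5}\Big].
\]
\end{proposition}
\begin{IEEEproof}
Substitute $K=T/\tau$ in~\eqref{eq:main} and differentiate.
\end{IEEEproof}

In the budget model, a trade-off like the one in~\cite{ma} thus holds for the best possible protocol. Long rounds leave too few communications, while short rounds let the adversary aim its budget at the few most informative samples. The optimum $\tau^*$ grows with $p$, as it did in the experiments of~\cite{ma}.

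\section{Defensive Mechanism Design}\label{sec:mech}
In both mechanisms the server broadcasts one model per round. A reliable client uploads the mean of $\tau$ stochastic gradients at that model and stores nothing. A missing or malformed upload is read as zero.

\subsection{Mechanism for the Budget Model}\label{sec:budget}
We first explain the exponent $3$ informally. Verifying a gradient by repetition takes about $pK$ rounds, so only about $1/p$ gradients can be verified. Between verifications, the server estimates gradient \emph{differences}. Smoothness limits the size of a plausible difference, so after clipping the typical error is $p\beta$ times the distance moved. This is accurate enough to compute a proximal step with parameter of order $p\beta$. Taking $1/p$ accelerated proximal steps then gives an error of order $p\beta R^2\cdot p^2$.

The difficulty is that the adversary can concentrate its faults on the final iterations of each proximal computation. We handle this with stages that move shorter and shorter distances. An error inherited from one stage enters the next only as a fixed linear term.

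\emph{Parameters.} Put
\[
\delta=\sigma\sqrt{\frac{p+1/M}{\tau}},\qquad \rho=\frac{\delta}{p+1/M},\qquad
\Gamma=\frac1{K^2}+p^3+\frac{\delta}{\beta R}.
\]
Let $C_0=12004$ and $c_0=10^{-27}$; we have not optimized the constants. If $64\Gamma>c_0$, the server outputs $0$. Otherwise let $n=2^S\ge2$ be the largest power of two with $n^6\Gamma\le c_0$, and set
\[
\lambda=\beta/n^2,\qquad \ell=\lfloor K/(C_0n^3)\rfloor .
\]
A \emph{slot} consists of $\ell$ consecutive rounds with the same broadcast model.

\emph{Estimators.} The server uses two.
\begin{itemize}
\item $\Probe(w,w')$ estimates $\nabla F(w)-\nabla F(w')$. Spend one slot at $w$ and one at $w'$, and pair their rounds in order. For each client and pair, apply $\clip_{\beta\|w-w'\|+\rho}$ to the difference of the two uploads. Return the mean over clients and pairs.
\item $\Audit(w)$ estimates $\nabla F(w)$. Spend $n$ slots at $w$, receiving uploads $u_{i,k}$. Let $m_i$ be a geometric median, that is, a minimizer of $m\mapsto\sum_k\|u_{i,k}-m\|$. Return the mean over $i$ and $k$ of $m_i+\clip_\rho(u_{i,k}-m_i)$.
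\end{itemize}

\emph{Accelerated recursion.} Given $\Lambda>0$ and a starting point $x_0=z_0$, put $a_j=j/(2\Lambda)$ and $A_j=j(j+1)/(4\Lambda)$. Step $j$ is
\begin{equation}\label{eq:rec}
y_j=\frac{A_{j-1}x_{j-1}+a_jz_{j-1}}{A_j},\qquad \text{obtain }(x_j,g_j),\qquad z_j=z_{j-1}-a_jg_j .
\end{equation}
We use this recursion both inside Algorithm~\ref{alg} and around it.

\begin{algorithm}[h]
\caption{One Epoch on the Server Side}\label{alg}
\begin{algorithmic}[1]
\Require A model $y$
\State $w_0=y$, \ $h_0=\Audit(y)$, \ $P_0(w)=\frac\lambda2\|w-y\|^2$
\For{$s=0,\dots,S-1$}
\State $\lambda_s=4^s\lambda$, \ $N_s=500\,n2^{-s}$
\State Define $G_s(w)=h_s+\Probe(w,w_s)+\nabla P_s(w)$, with a new probe at each evaluation
\State Run $N_s$ steps of~\eqref{eq:rec} from $w_s$ with $\Lambda=4\beta$, \ $x_j=y_j-G_s(y_j)/\Lambda$, \ $g_j=G_s(x_j)$
\State $w_{s+1}=x_{N_s}$
\State $h_{s+1}=h_s+$ the mean of $N_s$ new evaluations of $\Probe(w_{s+1},w_s)$
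\State $P_{s+1}(w)=P_s(w)+\frac{3\lambda_s}2\|w-w_{s+1}\|^2$
\EndFor
\State \Return $x=w_S$ and $g=\Audit(x)$
\end{algorithmic}
\end{algorithm}

\emph{The mechanism.} The server runs~\eqref{eq:rec} from $0$ with $\Lambda=\lambda$. To obtain $(x_j,g_j)$, it repeats Algorithm~\ref{alg} with input $y_j$ until the returned pair satisfies
\begin{equation}\label{eq:test}
\|g+\lambda(x-y_j)\|\le\frac\lambda2\|x-y_j\|+\frac{\beta R}{n^5}.
\end{equation}
It stops once $n^2$ epochs have been accepted or $2n^2$ have been run, and outputs the latest $x_j$. An epoch uses $2n+6\sum_sN_s\le6002n$ slots, so at most $K$ rounds are used.

\subsection{Mechanism for the Independent Model}\label{sec:iid}
Here the server spends a constant number of rounds per step on average, so some wrong uploads go undetected. Additional votes of random length remove their bias. Lemma~\ref{lem:unb} in Appendix~\ref{app:iid} constructs such an unbiased estimator $Y(w,w';r,\gamma)$ of $\nabla F(w)-\nabla F(w')$, with a scale $r$ and a precision $\gamma$.

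Fix a number of steps $N$. Let $\eta=1/(272\beta)$, and let $L_t$ be the largest power of two dividing $t$. The server sets $x_0=0$ and estimates $\nabla F(0)$ by a vector $\hat g_0$, using a majority vote for each client. For $t=1,\dots,N$ it computes
\begin{align}
z_t&=-\eta\Big(\sum_{s<t}s\hat g_s+t\hat g_{t-1}\Big),\qquad
x_t=\frac{(t-1)x_{t-1}+2z_t}{t+1},\label{eq:opt}\\
\hat g_t&=\hat g_{t-L_t}+Y\big(x_t,x_{t-L_t};r_t,L_t^{-7}\big),\qquad
r_t=\frac{\beta RL_t^2}{t\sqrt N}.\label{eq:tree}
\end{align}
It outputs $x_N$. The difference estimated at step $t$ is reused for $L_t$ steps, and it is checked more carefully when $L_t$ is large.

\section{Related Works}\label{sec:rel}
\subsection{Adversarial Models in Federated Learning}
For a fixed Byzantine minority, the work in~\cite{bucketing} identified an error floor governed by heterogeneity. The works in~\cite{shi,gaucher} developed accelerated methods under heterogeneity bounds. The work in~\cite{yang} optimized the batch size in convergence bounds for particular robust methods. Adversaries that move between parties go back to~\cite{oy}, and the closest FL models are those of~\cite{ma,turan,dorfman}. To our knowledge, the rates in Theorems~\ref{th:low} and~\ref{th:iid} are new.

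The $K^{-2}$ lower bound is classical in form. Our construction uses the idea of a chain split among machines~\cite{as} and hidden by a random rotation~\cite{ws}. The lower bound for the noise term adapts the standard rare-spike example from robust mean estimation.

\subsection{Defensive Mechanisms}
Clipping around a center appears in~\cite{history}, robust aggregation over time in~\cite{turan}, and clipping of gradient differences in~\cite{malinovsky}. Recursion~\eqref{eq:rec} is the method of Monteiro and Svaiter~\cite{ms}, and Lemma~\ref{lem:acc} is an error analysis of the kind given in~\cite{schmidt}. The growing regularizer comes from~\cite{az,loz}. Nested accelerated loops were used for gradient sliding in~\cite{kovalev}, and acceleration under errors proportional to a distance was studied in~\cite{jlst}. The new step in Theorem~\ref{th:up} is Lemma~\ref{lem:epoch}. Its guarantee depends only on the total number of faults in an epoch, wherever they fall.

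The mechanism for Theorem~\ref{th:iid} builds on optimistic acceleration~\cite{cutkosky}, tree-structured gradient differences~\cite{afkt} and randomized debiasing~\cite{rg}. Multilevel debiasing was applied to Byzantine learning in~\cite{dorfman}.

\section{Conclusion}\label{sec:con}
We have determined the minimax loss of smooth convex FL when every client is Byzantine part of the time. Adversarial timing causes an error floor of order $p^3$. Independent timing causes no floor for $p<1/2$ and exact gradients. In both cases, optimal defenses need only the clients' own uploads.

These results concern rates. The constants are large, the lower bounds in $K^{-2}$ and $p^3$ use high dimension, and we report no experiments. We do not claim tightness in the budget model when $pM<3$, or when $\sigma>0$ and $pK<\log_2(8M)$. Theorem~\ref{th:iid} does not cover noisy gradients.

\appendices
\section{Proof of Theorem~\ref{th:up}}\label{app:up}
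We must show that the excess loss is $O(\beta R^2\Gamma)$. If $64\Gamma>c_0$, this follows from $F(0)-F(w^*)\le\beta R^2/2$. Otherwise the choice of $n$ gives
\begin{equation}\label{eq:par}
n^{-6}<\frac{64\Gamma}{c_0},\quad \ell\ge\frac{K}{2C_0n^3},\quad p\le\frac{c_0^{1/3}}{n^2},\quad \delta\le\frac{c_0\beta R}{n^6},\quad n\ell\ge4pK .
\end{equation}

If $w$ is broadcast in round $k$, let $\nabla F_i(w)+\zeta_{i,k}$ be the \emph{clean upload} of client $i$, which it would send if left alone. Let $q_k$ be the fraction of unreliable clients in that round, so that $\sum_kq_k\le pK$. Put
\[
\nu_k=\Big\|\frac1M\sum_i\zeta_{i,k}\Big\|+\rho q_k+\frac1{\rho M}\sum_i\|\zeta_{i,k}\|^2,
\]
with $\nu_k=0$ if $\sigma=0$ or if round $k$ is unused. Given the past, the $\zeta_{i,k}$ are independent and centered, with second moments at most $\sigma^2/\tau=\rho\delta$. Hence $\E\sum_k\nu_k\le3K\delta$. With probability at least $3/4$, and always when $\sigma=0$,
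\begin{equation}\label{eq:event}
\sum_k\nu_k\le12K\delta .
\end{equation}
The rest of the proof is deterministic. For a slot $I$, let $q_I$ and $\nu_I$ be the means of $q_k$ and $\nu_k$ over its rounds.

\begin{lemma}\label{lem:est}
The error of $\Probe(w,w')$ on slots $I,I'$ is at most
\[
2\beta\|w-w'\|(q_I+q_{I'})+2(\nu_I+\nu_{I'}).
\]
The error of an audit is at most $\frac9n\sum_I\nu_I$, where the sum is over its slots.
\end{lemma}
\begin{IEEEproof}
For all vectors $u,v$ and all $r\ge0$,
\begin{equation}\label{eq:clip}
\|\clip_r(u)-v\|\le2r\,\mathbf 1[u\ne v]+(\|v\|-r)_+ .
\end{equation}
We also use $(t-\rho)_+\le t^2/(4\rho)$. When $\sigma=0$, the terms to which we apply this inequality are zero.

In a probe, a clean difference has norm at most $\beta\|w-w'\|+\|\zeta_{i,k}-\zeta_{i,k'}\|$. By~\eqref{eq:clip}, its distance from the clipped difference is at most
\[
2(\beta\|w-w'\|+\rho)\,\mathbf 1[i\text{ is unreliable in round }k\text{ or }k']+\frac{\|\zeta_{i,k}\|^2+\|\zeta_{i,k'}\|^2}{2\rho}.
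\]
Averaging, and adding the error of the mean of the clean differences, gives the first claim.

In an audit, at most a quarter of each client's $n\ell$ uploads are unreliable, by~\eqref{eq:par}. Let $D_i=\|m_i-\nabla F_i(w)\|$. Then
\[
0\ge\sum_k\big(\|u_{i,k}-m_i\|-\|u_{i,k}-\nabla F_i(w)\|\big)\ge\frac{n\ell}2D_i-2\sum_k\|\zeta_{i,k}\|,
\]
because a reliable round contributes at least $D_i-2\|\zeta_{i,k}\|$ and an unreliable one at least $-D_i$. Thus $D_i^2\le\frac{16}{n\ell}\sum_k\|\zeta_{i,k}\|^2$. By~\eqref{eq:clip}, each term of the audit differs from the clean upload by at most
\[
2\rho\,\mathbf 1[i\text{ is unreliable in round }k]+\frac{D_i^2+\|\zeta_{i,k}\|^2}{2\rho}.
\]
Averaging as before gives the second claim.
\end{IEEEproof}

\begin{lemma}\label{lem:acc}
Let $f$ be convex and differentiable with minimizer $u$. Suppose that $N$ steps of~\eqref{eq:rec} satisfy
\[
\|g_j+\Lambda(x_j-y_j)\|\le\tfrac\Lambda2\|x_j-y_j\|+b_j,\qquad \|g_j-\nabla f(x_j)\|\le e_j .
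\]
Let $E=\sum_ja_je_j+(\sum_ja_j^2b_j^2)^{1/2}$ and $H\ge\|z_0-u\|+4E$. Then $f(x_N)-f(u)\le2\Lambda H^2/N^2$, and all $x_j,y_j$ lie within $4H$ of $u$.
\end{lemma}
\begin{IEEEproof}
Put $d_j=x_j-y_j$ and $\Phi_j=A_j(f(x_j)-f(u))+\frac12\|z_j-u\|^2$. By convexity,
\[
A_jf(x_j)-A_{j-1}f(x_{j-1})-a_jf(u)\le\langle\nabla f(x_j),A_jd_j+a_j(z_{j-1}-u)\rangle .
\]
Expanding $\|z_j-u\|^2$ and using $\Lambda a_j^2\le A_j$ gives
\[
\Phi_j-\Phi_{j-1}\le A_j\Big(\frac{\|g_j+\Lambda d_j\|^2}{2\Lambda}-\frac\Lambda2\|d_j\|^2+e_j\|d_j\|\Big)+a_je_j\|z_{j-1}-u\| .
\]
The expression in parentheses is at most $(b_j^2+2e_j^2)/\Lambda-\Lambda\|d_j\|^2/8$. Also $A_j/\Lambda\le2a_j^2$. Write $r=\|z_0-u\|$ and $Z=\max_{j\le N}\|z_j-u\|$. Summing, we obtain
\[
\Phi_j+\frac\Lambda8\sum_{t\le j}A_t\|d_t\|^2\le\frac{r^2}2+4E^2+EZ .
\]
In particular $Z^2\le r^2+8E^2+2EZ$, so $Z\le r+4E\le H$. The right side above is then at most $H^2/2$. This bounds $f(x_N)-f(u)$ as claimed.

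It also gives $\|d_j\|^2\le16H^2/(j(j+1))$, and hence $A_j\|d_j\|\le3a_jH$. Since $A_jx_j=A_{j-1}x_{j-1}+a_jz_{j-1}+A_jd_j$, induction yields $\|x_j-u\|\le4H$. Finally, $y_j$ is a convex combination of $x_{j-1}$ and $z_{j-1}$.
\end{IEEEproof}

\begin{lemma}\label{lem:epoch}
Let $Q$ and $V$ be the sums of $q_I$ and $\nu_I$ over the slots of an epoch. If $Q\le10^{-4}/n$, its output satisfies
\[
\|g+\lambda(x-y)\|\le\tfrac\lambda2\|x-y\|+325V .
\]
\end{lemma}
\begin{IEEEproof}
Write $B=500$, so that $N_s=B\sqrt{\beta/\lambda_s}$, and let $\lambda_S=\beta$. For $0\le s\le S$ define
\[
\epsilon_s=h_s-\nabla F(w_s),\qquad \psi_s(w)=F(w)+\langle\epsilon_s,w\rangle+P_s(w).
\]
The function $\psi_s$ is $\lambda_s$-strongly convex and $2\beta$-smooth. Let $u_s$ be its minimizer and $r_s=\|w_s-u_s\|$. The difference $G_s(w)-\nabla\psi_s(w)$ is exactly the error of the probe used in that evaluation.

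\emph{One stage.} Let $W_s$ be the sum of the error norms of all $3N_s$ probes in stage $s$. Let $V_s$ be the sum of $\nu_I$ over that stage. We have $g_j+\Lambda(x_j-y_j)=G_s(x_j)-G_s(y_j)$ and $\Lambda/2=2\beta$. Lemma~\ref{lem:acc} therefore applies to $\psi_s$ with $\sum_jb_j\le W_s$ and $\sum_je_j\le W_s$. As $a_j\le N_s/(8\beta)$, we may take
\[
H_s=r_s+N_sW_s/\beta .
\]
Every probed point lies within $5H_s$ of $w_s$. Lemma~\ref{lem:est} then gives $W_s\le10\beta QH_s+2V_s$. Since $N_sQ\le1/20$, it follows that
\begin{equation}\label{eq:H}
H_s\le2r_s+4N_sV_s/\beta .
\end{equation}
Lemma~\ref{lem:acc} with strong convexity gives the first inequality below, and the update of $h_s$ gives the second:
\begin{equation}\label{eq:stage}
\|w_{s+1}-u_s\|\le\frac{4H_s}B,\qquad
\|\epsilon_{s+1}-\epsilon_s\|\le\frac{W_s}{N_s}\le\frac{\lambda_sH_s}{B^2}.
\end{equation}
We pass from $\psi_s$ to $\psi_{s+1}$ by adding a quadratic centered at $w_{s+1}$ and then a linear term. The quadratic cannot move the minimizer farther from $w_{s+1}$. The linear term moves it by at most $\|\epsilon_{s+1}-\epsilon_s\|/\lambda_{s+1}$. Hence $r_{s+1}\le5H_s/B$.

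\emph{All stages.} Put $X=\sum_{s<S}\lambda_sH_s$ and $V'=\sum_{s<S}V_s$. The last bound and~\eqref{eq:stage} imply
\begin{equation}\label{eq:sums}
\sum_{s=1}^S\lambda_sr_s\le\frac{20X}B,\qquad
\lambda\|w_1-u_0\|+\sum_{s=1}^{S-1}\lambda_s\|w_{s+1}-w_s\|\le\frac{24X}B .
\end{equation}
The second inequality gives $\lambda r_0\le\lambda\|x-y\|+24X/B$. Multiply~\eqref{eq:H} by $\lambda_s$, use $\lambda_sN_s/\beta\le B$, and sum over $s$. This gives $X\le2\lambda\|x-y\|+88X/B+4BV'$, and so
\begin{equation}\label{eq:X}
X\le\tfrac52\lambda\|x-y\|+5BV' .
\end{equation}
By the definition of $P_S$,
\[
\nabla F(x)+\lambda(x-y)=\nabla\psi_S(w_S)-\epsilon_S-\sum_{s=1}^{S-1}(\lambda_s-\lambda)(w_{s+1}-w_s).
\]
By~\eqref{eq:stage} and~\eqref{eq:sums}, the three terms have norms at most $2\lambda_Sr_S\le40X/B$, $\|\epsilon_0\|+X/B^2$ and $24X/B$. By~\eqref{eq:X}, their total is at most
\[
\|\epsilon_0\|+65X/B\le\|\epsilon_0\|+\tfrac\lambda2\|x-y\|+325V'.
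\]
The two audit errors, $\|\epsilon_0\|$ and $\|g-\nabla F(x)\|$, sum to at most $9(V-V')$ by Lemma~\ref{lem:est}. The claim follows.
\end{IEEEproof}

We now finish the proof of the theorem. Summing over all slots and using~\eqref{eq:par} and~\eqref{eq:event}, we have
\[
\sum_Iq_I\le\frac{pK}\ell\le2C_0c_0^{1/3}n,\qquad
\sum_I\nu_I\le\frac{12K\delta}\ell\le\frac{24C_0c_0\beta R}{n^3}.
\]
Thus at most $n^2/2$ epochs have $Q>10^{-4}/n$, and at most $n^2/2$ have $325V>\beta R/n^5$. Every other epoch passes~\eqref{eq:test}, by Lemma~\ref{lem:epoch}. The server therefore completes $n^2$ accepted steps.

Apply Lemma~\ref{lem:acc} to these steps, with $f=F$, $u=w^*$, $N=n^2$ and $b_j=\beta R/n^5$. The audit errors satisfy $\sum_je_j\le\frac9n\sum_I\nu_I\le\beta R/n^4$, and $a_j\le n^4/(2\beta)$. Hence $E\le R$, and we may take $H=5R$. We conclude that
\[
F(\hat w)-F(w^*)\le50\beta R^2/n^6=O(\beta R^2\Gamma).
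\]
\hfill$\square$

\section{Proof of Theorem~\ref{th:low}}\label{app:low}
The upper bound follows from Theorem~\ref{th:up}, since $1/M\le p$, and from the option of outputting $0$. We prove a lower bound for each of the three terms.

\subsection{The Terms $K^{-2}$ and $p^3$}
These instances have exact gradients. For an integer $m$, let $a=R/\sqrt m$ and $c=a/(4m)$. Draw orthonormal vectors $v_1,\dots,v_m\in\mathbb R^d$ uniformly at random. Put $\pi_0(w)=a$ and $\pi_j(w)=\langle v_j,w\rangle$. For $1\le j\le m$, \emph{link} $j$ is the half-space
\[
\mathcal H_j=\{w:\pi_{j-1}(w)-\pi_j(w)\le c\}.
\]
Each client will hold a set of links, no two of them consecutive. Let $\mathcal B$ be the ball of radius $R$ about $0$, and let $\mathcal S_i$ be the intersection of $\mathcal B$ with the links of client $i$. Define
\[
F_i(w)=\tfrac\beta2\dist(w,\mathcal S_i)^2 .
\]
This function is convex and $\beta$-smooth. Its gradient is $\beta(w-w')$, where $w'$ is the projection of $w$ onto $\mathcal S_i$. All the losses vanish at $w^*=a\sum_jv_j$, which has norm $R$.

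Suppose that each link is held by at least a fraction $\alpha$ of the clients. The normals of one client's links are orthogonal and have squared norm at most $2$. If $\pi_m(w)\le c$, then the inequalities of Bessel and Cauchy--Schwarz give
\begin{equation}\label{eq:gap}
F(w)\ge\frac{\alpha\beta}4\sum_{j=1}^m\big(\pi_{j-1}(w)-\pi_j(w)-c\big)_+^2
\ge\frac{\alpha\beta\,(a-(m+1)c)^2}{4m}\ge\frac{\alpha\beta R^2}{16m^2}.
\end{equation}

We use two assignments. For the analysis, each also specifies when a link becomes \emph{active}.
\begin{itemize}
\item \emph{Case I} ($M\ge2$). Let $m=K+1$. Give the odd links to $\lfloor M/2\rfloor$ clients and the even links to the rest, so that $\alpha=1/3$ is valid. There are no faults. Link $j$ is active from round $j$ on.
\item \emph{Case II} ($pK\ge1$). Split the rounds into $m$ consecutive blocks of length $\lfloor pK\rfloor$, the last possibly shorter. Then $m\le3/p\le M$. Split the clients into $m$ nearly equal groups and give link $j$ to group $j$, so that $\alpha=1/(2m)$ is valid. Group $j$ is unreliable in block $j$, where its gradients are replaced by those of $\frac\beta2\dist(\cdot,\mathcal B)^2$. Link $j$ is active from block $j+1$ on.
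\end{itemize}

Fix a protocol. Consider an auxiliary execution with the same coins, in which every gradient is computed as if the client held only its active links. In unreliable rounds, this is also how the real execution answers. Link $m$ never becomes active, so the auxiliary output depends only on $v_1,\dots,v_{m-1}$ and the coins.

Suppose that a reliable client holds an inactive link $j$ in some round. Then $j\ge2$. In both cases, every link that was active in an earlier round has index at most $j-2$. The same holds for the client's own currently active links; in Case~I this uses parity. Hence the client's queries in this round, and their auxiliary projections, depend only on $v_1,\dots,v_{j-2}$ and the coins.

If $x\in\mathcal B$ depends only on $v_1,\dots,v_{l-1}$ and the coins, then $\E\,\pi_l(x)^2\le R^2/(d-m)$. Apply Chebyshev's inequality to at most $2mMK\tau+1$ such quantities. For $d$ large, the following hold together with probability at least $0.9$.
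\begin{itemize}
\item Each of the projections just described has $|\pi_{j-1}|,|\pi_j|\le c/2$, and so lies in $\mathcal H_j$.
\item The projection of the auxiliary output onto $\mathcal B$ has $\pi_m\le c$.
\end{itemize}
By the first property, the auxiliary projections of a reliable client are also its projections onto $\mathcal S_i$. By induction over the queries, the real and auxiliary executions coincide. Projection onto $\mathcal B$ does not increase $F$, because $\mathcal S_i\subseteq\mathcal B$. The output therefore obeys the final bound in~\eqref{eq:gap} with probability at least $0.9$. By averaging, the same is true for some fixed $v_1,\dots,v_m$.

Case~I gives $\mathcal E\ge\beta R^2/(192K^2)$, and Case~II gives $\mathcal E\ge\beta R^2p^3/864$. If $pK<1$, then $p^3<K^{-2}$ and Case~I suffices.

\subsection{The Noise Term}
Let $\sigma>0$, $d=1$, $\gamma=p/(6\tau)$ and $\mu=\min\{\beta,\sigma\sqrt\gamma/R\}$. For $\theta\in\{-1,1\}$, give every client the loss $\frac\mu2(w-\theta R)^2$. Its stochastic gradient is $\mu w-\theta\mu RZ/\gamma$, where $Z$ is Bernoulli with mean $\gamma$. This is unbiased, with variance at most $\sigma^2$.

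The adversary replaces every $Z=1$ by $0$ for as long as its budget allows. The number of rounds that this needs for one client is dominated by a binomial variable with parameters $K$ and $p/6$. With $j=\lfloor pK\rfloor+1$, it exceeds the budget with probability at most
\[
\binom Kj(p/6)^j\le(e/6)^j\le2^{-pK}\le\frac1{8M}.
\]
So with probability at least $7/8$, every gradient equals $\mu w$. The output then equals a random variable $\hat w_0$ whose law does not depend on $\theta$. Choose $\theta$ so that $\theta\hat w_0\le0$ with probability at least $1/2$. With probability at least $3/8$, the excess loss is at least
\[
\frac{\mu R^2}2=\frac12\min\Big\{\beta R^2,\ \sigma R\sqrt{\frac p{6\tau}}\Big\}.
\]
The three lower bounds together prove~\eqref{eq:main}. \hfill$\square$

\section{Proof of Theorem~\ref{th:iid}}\label{app:iid}
\subsection{An Unbiased Estimator}
Let $p<1/2$, and call $\lceil2/(1-2p)^2\rceil$ rounds a \emph{unit}. In a \emph{vote} of $m$ units at $w$, the server broadcasts $w$ throughout and takes each client's most frequent upload. By Hoeffding's inequality, the result for client $i$ differs from $\nabla F_i(w)$ with probability at most $e^{-m}$, given any past.

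\begin{lemma}\label{lem:unb}
Let $\Delta_i=\nabla F_i(w)-\nabla F_i(w')$, $\Delta=\frac1M\sum_i\Delta_i$ and $\omega^2=\frac1M\sum_i\|\Delta_i\|^2$. For $r>0$ and $0<\gamma\le1$, the server can compute $Y=Y(w,w';r,\gamma)$ without knowing $\omega$, such that, given any past,
\[
\E Y=\Delta,\qquad \E\|Y-\Delta\|^2\le\gamma(\omega^2+r^2).
\]
The expected number of units used is $O(\log^2(2/\gamma)+\omega^2/r^2)$.
\end{lemma}
\begin{IEEEproof}
A \emph{test of level} $j\ge1$ takes new votes of $5j$ units at $w$ and at $w'$. It subtracts them to obtain estimates $\hat\Delta_i$, and forms
\[
U_j=\frac1M\sum_i\clip_{4^jr}(\hat\Delta_i).
\]
The test is \emph{quiet} if at most a fraction $4^{-j}$ of the $\hat\Delta_i$ have norm above $4^jr$. The fraction $\phi_j$ of wrong estimates satisfies $\E\phi_j\le2e^{-5j}\le64^{-j}$.

A wrong estimate contributes an error of at most $4^jr+\|\Delta_i\|$. A correct but clipped one contributes at most $\|\Delta_i\|$. In a quiet test, Cauchy--Schwarz therefore gives
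\[
\|U_j-\Delta\|\le4^jr\phi_j+\omega\sqrt{\phi_j+4^{-j}} .
\]
Hence $\E[\mathbf 1_{\rm quiet}\|U_j-\Delta\|^2]\le4^{1-j}(\omega^2+r^2)$.

To compute $Z_h$, run tests of levels $h,h+1,\dots$ and return $U_j$ from the first quiet one. Let $j_0$ be the least $j\ge1$ with $4^j\ge2\omega^2/r^2$. For $j\ge j_0$, at most a fraction $4^{-j}/2$ of the true $\Delta_i$ have norm above $4^jr$. The test then fails to be quiet only if $\phi_j>4^{-j}/2$, which has probability at most $1/8$. Thus $Z_h$ uses $O((h+j_0)^2)$ units in expectation. Summing the error bounds over the levels gives
\[
\E\|Z_h-\Delta\|^2\le6\cdot4^{-h}(\omega^2+r^2).
\]

Now compute $Z_h,Z_{h+1},\dots$ in turn, tossing a fair coin after each to decide whether to continue. If the last one computed is $Z_{h+J}$, return
\[
Y=Z_h+\sum_{j=1}^J2^j(Z_{h+j}-Z_{h+j-1}).
\]
Consider the infinite execution in which every coin says to continue. The adversary cannot see future coins, so the real execution is this one truncated at an independent $J$ with $\Pr(J\ge j)=2^{-j}$. The expectations telescope, with absolute convergence, to $\E Y=\lim_j\E Z_{h+j}=\Delta$. By Minkowski's inequality,
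\[
(\E\|Y-\Delta\|^2)^{1/2}=O\Big(\sqrt{\omega^2+r^2}\sum_{j\ge0}2^{j/2}2^{-h-j}\Big).
\]
A choice of $h=O(\log(2/\gamma))$ gives the stated variance. The expected cost is $\sum_j2^{-j}O((h+j+j_0)^2)$, and $j_0^2=O(1+\omega^2/r^2)$.
\end{IEEEproof}

\subsection{Upper Bound}
The initial vote uses $\lceil\ln(12M)\rceil$ units. It gives $\hat g_0=\nabla F(0)$ with probability at least $11/12$, and we condition on this event. All second moments below are finite, by induction and Lemma~\ref{lem:unb}. Write $g_t=\nabla F(x_t)$ and $A_t=t(t+1)/2$, and put
\[
\omega_t^2=\frac1M\sum_i\|\nabla F_i(x_t)-\nabla F_i(x_{t-1})\|^2,\qquad D=\sum_{t=1}^Nt^2\omega_t^2 .
\]

\emph{Descent inequality.} Since each $F_i$ is convex and $\beta$-smooth,
\[
F(x_t)-F(x_{t-1})\le\langle g_t,x_t-x_{t-1}\rangle-\frac{\omega_t^2}{2\beta},\qquad
F(x_t)-F(w^*)\le\langle g_t,x_t-w^*\rangle .
\]
Multiply these by $A_{t-1}$ and $t$, and sum over $t$. By~\eqref{eq:opt}, $A_tx_t-A_{t-1}x_{t-1}=tz_t$. Also $A_{t-1}\ge t^2/4$ for $t\ge2$, and $\omega_1\le\beta\eta\|g_0\|\le\beta R$. We obtain
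\begin{equation}\label{eq:desc}
A_N(F(x_N)-F(w^*))+\frac D{8\beta}\le\frac{\beta R^2}8+\sum_tt\langle g_t,z_t-w^*\rangle .
\end{equation}

\emph{Estimation errors.} Let $\xi_u$ be the error of $Y$ at step $u$. These errors are martingale differences. Unrolling~\eqref{eq:tree} gives
\[
\hat g_s=g_s+\sum_{u\ge1:\ u\le s<u+L_u}\xi_u .
\]
Let $\tilde\omega_u$ be the value of $\omega$ in Lemma~\ref{lem:unb} at step $u$. Then $\tilde\omega_u^2\le L_u\sum_s\omega_s^2$, summed over $s\in(u-L_u,u]$, and each such $s$ satisfies $u\le sL_u$. For a fixed value of $L_u$ these intervals are disjoint. Therefore
\begin{equation}\label{eq:var}
\sum_uu^2L_u^{-4}\tilde\omega_u^2\le D\sum_{v\ge0}2^{-v}=2D,\qquad
\sum_uu^2L_u^3\,\E\|\xi_u\|^2\le2\E D+\beta^2R^2 ,
\end{equation}
where the second inequality uses the first and Lemma~\ref{lem:unb}.

\emph{Regret.} Put $W_u=\sum_{s=u}^{u+L_u-1}s\le2uL_u$ and $l_t=tg_t+W_t\xi_t$, and let $\bar z_t=-\eta\sum_{s\le t}l_s$. By~\eqref{eq:opt}, $z_t=\bar z_t-\eta e_t$, where
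\[
e_t=t(g_{t-1}-g_t)+\sum_{u\le t}c_{u,t}\xi_u,\qquad
c_{u,t}=t\,\mathbf 1[u<t\le u+L_u]-\sum_{s=t}^{u+L_u-1}s .
\]
The coefficient $c_{u,t}$ vanishes for $t>u+L_u$. For the remaining $L_u+1\le2L_u$ values of $t$, it is at most $2uL_u$ in absolute value. The orthogonality of the $\xi_u$, the bound $\|g_t-g_{t-1}\|\le\omega_t$ and~\eqref{eq:var} give
\[
\sum_t\E\|e_t\|^2\le2\E D+16\sum_uu^2L_u^3\,\E\|\xi_u\|^2\le34\E D+16\beta^2R^2 .
\]
Moreover,
\[
\langle l_t,z_t-w^*\rangle=\frac{\|\bar z_{t-1}-w^*\|^2-\|\bar z_t-w^*\|^2}{2\eta}-\frac\eta2\|l_t\|^2-\eta\langle l_t,e_t\rangle ,
\]
and the last two terms sum to at most $\frac\eta2\|e_t\|^2$. Since $z_t$ is determined before $\xi_t$, we have $\E\langle\xi_t,z_t-w^*\rangle=0$. Thus
\[
\E\sum_tt\langle g_t,z_t-w^*\rangle\le\frac{R^2}{2\eta}+17\eta\,\E D+8\eta\beta^2R^2 .
\]
Substituting this in~\eqref{eq:desc}, with $\eta=1/(272\beta)$, yields
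\[
A_N\,\E[F(x_N)-F(w^*)]+\frac{\E D}{16\beta}\le137\beta R^2 .
\]

\emph{Number of rounds.} By Lemma~\ref{lem:unb} and~\eqref{eq:var}, the expected number of units after the initial vote is
\[
O\Big(\sum_{u\le N}\log^2(2L_u)+\frac{N\,\E D}{\beta^2R^2}\Big)=O(N).
\]
Let the server stop and output $0$ if it would exceed twelve times this bound. Apply Markov's inequality to the cost and to the loss, each with failure probability $1/12$. Including the initial vote, with probability at least $3/4$ the server finishes with excess loss $O(\beta R^2/N^2)$. Taking $N\asymp\sqrt{\beta R^2/\varepsilon}$ proves the upper bound.

\subsection{Lower Bounds}
Case~I of Appendix~\ref{app:low} needs no tampering, and it shows that $K=\Omega(\sqrt{\beta R^2/\varepsilon})$.

For the term in $\log M$, let $d=1$ and let $\theta$ be a uniform sign. Let $\chi_1,\dots,\chi_M$ be independent $\mathcal N(0,v^2)$ variables with average $\bar\chi$, and set
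\[
F_i(w)=\tfrac\beta2(w-\theta R-\chi_i+\bar\chi)^2 .
\]
The excess loss is $\frac\beta2(w-\theta R)^2$. In unreliable rounds, the adversary replaces all gradients by zero. If $Mp^K\ge1$, then with probability at least $1-1/e$ some client is unreliable in every round.

Given such a fault pattern, the execution depends on the instance only through the other $M-1$ numbers $\theta R+\chi_i-\bar\chi$. Given $\theta$, these are Gaussian with covariance $v^2\Sigma$, for a fixed nonsingular $\Sigma$. The total variation distance between their laws for $\theta=\pm1$ tends to zero as $v\to\infty$. Hence $\theta\hat w\le0$ with probability at least $(1-1/e)(1/2-o(1))>1/4$. By averaging, some fixed instance has excess loss at least $\beta R^2/2$ with probability above $1/4$. Accuracy $\varepsilon$ therefore requires $K>\log M/\log(1/p)$.

Finally, let $p\ge1/2$ and $F_i(w)=\frac\beta2(w-\theta R)^2$. Whenever a client is unreliable, the adversary supplies it with the gradients for $-\theta$ with probability $1/(2p)$. In each round, every client then sees the loss for an independent uniform sign. The output is independent of $\theta$, so for one value of $\theta$ the excess loss is at least $\beta R^2/2$ with probability at least $1/2$. \hfill$\square$

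\end{document}
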